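# Deterministic Riemannian Diffusion Models Converge under a Ricci Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. (2026) proved that the stochastic sampler of a Riemannian diffusion model converges in polynomially many steps on manifolds of bounded geometry. They left deterministic samplers open. We prove that the Euler discretization of the probability flow ODE converges in total variation for every data distribution on a closed manifold. When the network is the gradient of a scalar function, the only curvature assumption is a lower Ricci bound, and the only quantitative assumption on the network is that its score and divergence errors are small on average. The sampler needs $\widetilde O(d^{3/2}/\varepsilon)$ steps under nonnegative Ricci curvature and $\widetilde O(d/\varepsilon)$ steps on compact symmetric spaces, with polylogarithmic dependence on the early stopping time. Along the Schrödinger bridge to the uniform distribution, it needs $\widetilde O((d+KD^2)^2/\varepsilon)$ steps when $\mathrm{Ric}\ge -K$ and the diameter is $D$, regardless of the spectral gap. The proof does not require the Euler map to be invertible. It selects preimages by the Alexandrov–Bakelman–Pucci method, after an obstacle problem has removed the narrow wells of the network.

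## 1 Introduction

A diffusion model generates samples by pairing two processes.

1. A *forward* process $X_0\to X_1\to\cdots\to X_N$ turns the data distribution $p_0$ into noise.
2. A *reverse* process $Y_N\to Y_{N-1}\to\cdots\to Y_0$ uses learned scores to retrace the forward marginals.

The reverse process can be deterministic once $Y_N$ is drawn. This gives the probability flow ODE and the DDIM sampler (Song et al., 2021a,b). In Euclidean space, Li et al. (2024a) proved that such a sampler has total variation (TV) error $\widetilde O(d/N)$ for essentially arbitrary data.

Rotations, directions and torsion angles lie on manifolds, and De Bortoli et al. (2022) extended both kinds of sampler to that setting. Xu et al. (2026) obtained the first polynomial guarantee for the stochastic one. Their bound is quadratic in the inverse accuracy and the inverse spectral gap. It is polynomial in the dimension, the inverse early stopping time, the inverse injectivity radius, and the $C^2$ norm of the curvature tensor. They asked for sharper bounds and for a theory of deterministic samplers.

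The usual tools do not reach the deterministic case. Girsanov's theorem needs noise, and the Euclidean analysis uses explicit Gaussian posterior formulas. Moreover, geodesics cross, so an Euler step can fold the manifold onto itself. This leads to the following question.

> *Can a deterministic sampler generate arbitrary data on a manifold in polynomially many steps, and how much geometry does that require?*

### 1.1 Our contribution

We show that a lower Ricci bound suffices. For example, suppose $\mathrm{Ric}\ge0$ and the learned scores are gradients. After $N$ steps, each using one score evaluation and one exponential map,

$$
\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))=\widetilde O\Big(\frac{d^{3/2}}{N}+\sqrt d\,\varepsilon_{\mathsf{score}}+\varepsilon_{\mathsf{div}}\Big).
$$

Here $\delta$ is the early stopping time, $\varepsilon_{\mathsf{score}}$ is the $L_2$ score error, and $\varepsilon_{\mathsf{div}}$ is the $L_1$ error of its divergence. On tori, spheres, rotation groups and other compact symmetric spaces, $d^{3/2}$ improves to $d$, which is the Euclidean rate.

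No injectivity radius, upper curvature bound or curvature derivative enters this bound. Neither does a Lipschitz constant or a Jacobian error of the network. To our knowledge, the latter feature is new even on flat tori. We also treat negative curvature and Lipschitz networks that are not gradients, and we give a version that does not depend on the spectral gap $\lambda_1$.

| Work | Sampler | Geometry | Data | Iterations |
|---|---|---|---|---|
| Li et al. (2024a) | deterministic | $\mathbb R^d$ | bounded support | $\widetilde O(d/\varepsilon+d^2)$ |
| Xu et al. (2026) | stochastic | bounded geometry | arbitrary | $\mathrm{poly}(d,1/\delta)/(\lambda_1\varepsilon)^2$ |
| Guan et al. (2026) | flow matching | sphere | smooth, positive | $O(d^2/(\varepsilon\delta))$ |
| Theorem 1 | deterministic | compact symmetric | arbitrary | $\widetilde O(d/\varepsilon)$ |
| Theorem 1 | deterministic | $\mathrm{Ric}\ge0$ | arbitrary | $\widetilde O(d^{3/2}/\varepsilon)$ |
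| Theorem 2 | deterministic, bridge | $\mathrm{Ric}\ge-K$ | arbitrary | $\widetilde O((d+KD^2)^2/\varepsilon)$ |

*Table 1: Steps needed for TV error $\varepsilon$ with sufficiently accurate networks. The last three rows are for gradient networks.*

**Techniques.** To control TV it is enough to bound the output density from below. One good preimage of each typical point provides such a bound. We find this preimage by minimizing an action. At a minimizer, the Jacobian is controlled by the divergence and the Ricci curvature alone. Minimizers could concentrate in small regions where the network is wrong, and we prevent this by slicing the error along its level sets and solving an obstacle problem on each slice. The remaining discretization error is controlled by entropy dissipation and Bochner's formula.

### 1.2 Related works

**Deterministic samplers in Euclidean space.** Li et al. (2024a) assume small average errors in the score and in its full Jacobian. They also show that the score error alone cannot control TV. Liang et al. (2025) obtain rates that adapt to intrinsic dimension. Huang et al. (2025) and Li et al. (2024b) use transport equations and assume pointwise bounds on derivatives of the network. Randomized rejection samplers can achieve polylogarithmic dependence on the accuracy (Chen et al., 2026).

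**Generative models on manifolds.** The closest result is that of Guan et al. (2026), who analyze Euler steps for geodesic flow matching (Chen and Lipman, 2024). They assume two-sided sectional curvature bounds and a regular velocity field, and they take steps small enough to be invertible. On compact manifolds they require uniform $C^1$ accuracy. They also cover Hadamard manifolds, which we do not. Section 5 shows that their sampler need not converge in TV for arbitrary data. Schrödinger bridges were proposed as generative models on manifolds by Thornton et al. (2022).

**Geometric analysis.** The Alexandrov–Bakelman–Pucci (ABP) method on manifolds is due to Cabré (1997). Its form under Ricci bounds appears in Wang and Zhang (2013) and Brendle (2023), and is closely related to Cordero-Erausquin et al. (2001). Inequality (16) below is a relative of the segment inequality of Cheeger and Colding (1996). Our obstacle problem is a partial balayage (Gustafsson and Sakai, 1994). Ouyang et al. (2026) use obstacle problems in a similar way, as a dimension-free substitute for the Calderón–Zygmund decomposition. Telescoping the Hessian energy goes back to Benton et al. (2024) in diffusion theory. Gigli and Tamanini (2021) apply Hamilton and Li–Yau estimates to Schrödinger bridges.

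## 2 Backgrounds

### 2.1 Geometry and notation

Let $(\mathcal M,g)$ be a closed connected Riemannian manifold of dimension $d$. It has distance $\rho$, diameter $D$ and normalized volume $\mu$. The first positive eigenvalue of $-\Delta$ is $\lambda_1$. Densities are taken with respect to $\mu$, and $\mathsf{TV}(p,q)=\sup_E|p(E)-q(E)|$.

For tensors, $|\cdot|$ is the Hilbert–Schmidt norm and $\|\cdot\|$ is the operator norm. For a vector field $v$, let $\Omega(v)$ be the antisymmetric part of $\nabla v$. It vanishes when $v$ is a gradient. Dots denote time derivatives, and $C,c>0$ are universal constants that may change from line to line.

### 2.2 Heat flow, bridges, and probability flow on $\mathcal M$

Let $P_t=\mathrm e^{t\Delta}$. This runs at twice the speed of the convention in Xu et al. (2026). Let $p_0$ be any probability measure. We consider two paths of the form

$$
p_t=f_t\bar f_t,\qquad f_t=P_tf_0,\qquad \bar f_t=P_{T-t}\bar f_T,\qquad 0<t\le T,
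$$

where $f_0$ is a probability measure.

- The *heat flow* has $f_0=p_0$ and $\bar f\equiv1$.
- The *Schrödinger bridge* has $\bar f_0f_0=p_0$ and $f_T\bar f_T\equiv1$, so it reaches $\mu$ exactly at time $T$. Such a pair exists because the heat kernel is continuous and positive (Jamison, 1974).

Set $u_t=\log p_t$ and $\phi_t=\log(f_t/\bar f_t)$, and write $\mathbb E_t$ for expectation under $p_t$. Both paths satisfy

$$
\dot p_t=\operatorname{div}(p_t\nabla\phi_t). \tag{1}
$$

Hence moving with velocity $\nabla\phi_t$ as $t$ decreases retraces the marginals. For the heat flow, $\nabla\phi_t=\nabla\log p_t$ is the score.

## 3 Main Result

Fix $N\ge2$ and $t_0=\delta>0$. Define

$$
\begin{aligned}
&\text{heat flow:}&&\theta(t)=t^{-1}+K,&&t_N=T,\\
&\text{bridge:}&&\theta(t)=t^{-1}+(T-t)^{-1},&&t_N=T-T/N.
\end{aligned}
$$

Choose $t_0<\dots<t_N$ so that $\eta=\int_{t_{k-1}}^{t_k}\theta\,\mathrm dt$ is the same for all $k$. Let $h_k=t_k-t_{k-1}$, and let $\hat s_k$ be a smooth vector field that estimates $\nabla\phi_{t_k}$.

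> **Algorithm 1 (Riemannian probability flow sampler).**
> 1. Draw $Y_N\sim\mu$.
> 2. For $k=N,\dots,1$, set $Y_{k-1}=\Phi_k(Y_k)$, where $\Phi_k(x)=\exp_x(h_k\hat s_k(x))$.
> 3. Return $Y_0$.

**Assumption 1 (Curvature).** $\mathrm{Ric}\ge-Kg$ for some $K\ge0$.

**Assumption 2 (Network).** For each $k$, at least one of the following holds.

- **(A1) Gradient network.** $\hat s_k$ is the gradient of a smooth function. No bound on this function or its derivatives is required.
- **(A2) Lipschitz network.** The sectional curvature is at most $K_+\ge0$, and $h_k(|\hat s_k|^2+d\|\nabla\hat s_k\|+K_+)\le1/4$ on $\mathcal M$.

With $b_k=\hat s_k-\nabla\phi_{t_k}$, the estimation errors are

$$
\varepsilon_{\mathsf{score}}^2=\sum_kh_k\mathbb E_{t_k}|b_k|^2,\qquad
\varepsilon_{\mathsf{div}}=\sum_kh_k\mathbb E_{t_k}|\operatorname{div}b_k|,\qquad
\varepsilon_{\mathsf{curl}}^2=\sum_kh_k^2\,\mathbb E_{t_k}|\Omega(\hat s_k)|^2.
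$$

For gradient networks, $\varepsilon_{\mathsf{curl}}=0$. Finally, define

$$
H=d\log(1+2D^2/\delta)+2d+3D\sqrt{dK}+2\log N.
$$

**Theorem 1 (Heat flow).** *Let Assumptions 1 and 2 hold. Let $T\ge\max\{2\delta,H/\lambda_1\}$ and $\Lambda=\log(T/\delta)$. For every $p_0$,*

$$
\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))\le C\left[\frac{H(\sqrt H+\Lambda)(\Lambda+KT)}{N}+\sqrt H\,\varepsilon_{\mathsf{score}}+\varepsilon_{\mathsf{div}}+\varepsilon_{\mathsf{curl}}^2\right].
$$

*If $\mathcal M$ has nonnegative sectional curvature and parallel Ricci tensor, and we take $K=0$, then the first term can be replaced by $H\Lambda^2/N$.*

We call this last setting the *symmetric case*. It includes every compact symmetric space.

**Theorem 2 (No spectral gap).** *Let Assumptions 1 and 2 hold for the bridge with $T=\min\{D^2,1/K\}$ and $\delta\le T/4$. Let $H_*=H+KD^2$ and $\Lambda=\log(NT/\delta)$. For every $p_0$,*

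$$
\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))\le C\left[\frac{H_*^2\Lambda^2}{N}+\sqrt{H_*\Lambda}\,\varepsilon_{\mathsf{score}}+\varepsilon_{\mathsf{div}}+\varepsilon_{\mathsf{curl}}^2\right].
$$

**Iteration complexity.** When $K=0$, we have $\lambda_1\ge\pi^2/D^2$ (Zhong and Yang, 1984). Thus $\Lambda$ is logarithmic, which gives the two rows for Theorem 1 in Table 1. For general $K$ and small $\delta$, Theorem 1 gives $N=\widetilde O(H^{3/2}(1+KH/\lambda_1)/\varepsilon)$. The factor $1/\lambda_1$ can be exponential in $D$, as on a hyperbolic surface with a thin separating neck. Theorem 2 removes this factor, at the price of learning the bridge velocity in place of the score.

**Early stopping.** For the heat flow, Laplacian comparison gives $W_2(p_0,p_\delta)^2\le2\delta(d+D\sqrt{dK})$. Since $\delta$ enters only through logarithms, the same iteration counts give $W_1$ error $O(\varepsilon D)$ to $p_0$ itself.

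**General networks.** Suppose $K_+$ and the $C^1$ norms of the $\hat s_k$ are polynomially bounded. Then (A2) holds for polynomially large $N$. The term $\varepsilon_{\mathsf{curl}}^2$ is then at most a polynomial times $\max_kh_k$. So networks that are not gradients also converge in polynomially many steps.

## 4 Proof Outline

We prove both theorems together. For the bridge, $H$ denotes $H_*$ from now on. We may assume

$$
\eta H\le c \tag{2}
$$

for a small universal $c$, because otherwise the bounds exceed $1$ once $C$ is large. Both choices of $\theta$ satisfy $K\le\theta$ and $|\dot\theta|\le\theta^2$. Hence $\theta$ varies by at most a factor $2$ within a step, and $h_k\theta\le2\eta$ there.

**Step I. Reducing to one step.** TV contracts under measurable maps, so

$$
\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))\le\mathsf{TV}(p_{t_N},\mu)+\sum_{k=1}^N\mathsf{TV}\big(p_{t_{k-1}},(\Phi_k)_\#p_{t_k}\big). \tag{3}
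$$

**Lemma 1.** *$\mathsf{TV}(p_{t_N},\mu)$ is at most $1/N$ for the heat flow and at most $CH/N$ for the bridge.*

Now fix a step from $t$ to $t-h$ and drop the index $k$.

**Step II. Localizing to a typical set.** Let $B=\{p_{t-h}\ge N^{-2}\}$, so that $p_{t-h}(B^c)\le N^{-2}$. Let $B^+$ be the set of points within distance $5\sqrt h$ of $B$.

**Lemma 2.** *For $\tau\in[t-h,t]$,*

$$
|\dot u_\tau|+|\nabla u_\tau|^2+|\nabla\phi_\tau|^2\le C\theta H\le1/h\quad\text{on }B^+. \tag{4}
$$

*Moreover,*

$$
\phi_t(y)-\phi_t(z)\le1+\frac{\rho(y,z)^2}{4h}\qquad\text{for all }y\in B,\ z\in\mathcal M. \tag{5}
$$

**Step III. Comparing densities without invertibility.** Let $\gamma_x(r)=\exp_x(r\hat s(x))$. Call $x$ *short* if $h|\hat s(x)|^2\le25$ and $\gamma_x(h)\in B$. In that case $\gamma_x([0,h])\subset B^+$. Define the residual

$$
R=\operatorname{div}b+\langle\nabla u_t,b\rangle.
$$

The next lemma is the core of the proof.

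**Lemma 3.** *Let $\alpha,\beta_\tau\ge0$ be continuous functions such that every short $x$ satisfies*

$$
h^2K|\hat s(x)|^2+h\int_0^h\Big(\frac{\mathrm d^2}{\mathrm dr^2}u_{t-r}(\gamma_x(r))\Big)_+\mathrm dr\le\alpha(x)+\int_0^h\beta_{t-r}(\gamma_x(r))\,\mathrm dr. \tag{6}
$$

*Then*

$$
\mathsf{TV}(p_{t-h},\Phi_\#p_t)\le N^{-2}+C\,\mathbb E_t\big[h|R|+h|b|^2+h^2|\Omega(\hat s)|^2+\alpha\big]+C\int_{t-h}^t\mathbb E_\tau\beta_\tau\,\mathrm d\tau.
$$

**Step IV. Bounding the Taylor remainder.**

**Lemma 4.** *Inequality (6) holds with*

$$
\alpha=Ch\big(|b|^2+\eta\sqrt H|\nabla\phi_t|^2\big),\qquad
\beta_\tau=C\eta\left(\frac{(\ddot u_\tau)_+}{\theta(\tau)}+\frac{|\nabla\dot u_\tau|^2}{\theta(\tau)^2}+\sqrt H\,\frac{|\nabla^2u_\tau|^2}{\theta(\tau)}\right).
$$

*In the symmetric case, put $\Sigma_\tau=\nabla^2u_\tau+g/(2\tau)$. Then the factor $\sqrt H$ in $\alpha$ can be dropped, and the last term in $\beta_\tau$ can be replaced by $\tau\Sigma_\tau(\nabla u_\tau,\nabla u_\tau)+|\nabla u_\tau|^2$.*

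**Step V. Summing with dissipation identities.** Second derivatives of $u$ occur in $\beta$ only, and hence only under a time integral. This is why a Ricci bound can control them.

**Lemma 5.** *The sum $\sum_kh_k\mathbb E_{t_k}(|\nabla u_{t_k}|^2+|\nabla\phi_{t_k}|^2)$ is at most $CH$ for the heat flow and at most $CH\Lambda$ for the bridge. Moreover,*

$$
\int_{t_0}^{t_N}\mathbb E_\tau\beta_\tau\,\mathrm d\tau\le C\eta\cdot
\begin{cases}
H(\sqrt H+\Lambda)&\text{for the heat flow},\\
H\Lambda&\text{in the symmetric case},\\
H^2\Lambda&\text{for the bridge}.
\end{cases}
$$

## 5 Two examples

**The curl term is necessary.** Take $\mathcal M=\mathbb R^2/\mathbb Z^2$ and $p_0=\mu$. Let $\hat s_k=0$ for $k\ge2$, and let

$$
\hat s_1(x)=(32\pi nh_1)^{-1}(\sin2\pi nx_2,\ \sin2\pi nx_1).
$$

For large integers $n$, (A2) holds. We have $\varepsilon_{\mathsf{div}}=0$, and $\varepsilon_{\mathsf{score}}\to0$ as $n\to\infty$. However, $\Phi_1$ is a diffeomorphism with Jacobian $1-\frac1{256}\cos(2\pi nx_1)\cos(2\pi nx_2)$. The TV error is therefore $1/(128\pi^2)$ for every $N$.

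**Geodesic flow matching has no such guarantee.** On $\mathbb R/\mathbb Z$, let $Z$ be uniform on $\{0,1/2\}$. Geodesic interpolation with an independent uniform point gives $X_\sigma=Z+\sigma U$, where $U$ is uniform on $(-1/2,1/2)$. Run Euler steps of size at most $h$ with the exact velocity $\mathbb E[U\mid X_\sigma]$, from $\sigma=1$ to $\sigma=\delta<1/4$. We claim that the TV error is at least $1/2-2h$.

Call an atom *visible* from $x$ at level $\sigma$ if its distance to $x$ is less than $\sigma/2$. A step from $\sigma$ to $\sigma'$ sends $x$ to $m+(\sigma'/\sigma)(x-m)$, where $m$ is the mean of the nearest lifts of the visible atoms.

By symmetry, consider a starting point $1/4+\xi$ with $|\xi|<1/4$. It follows $1/4+\sigma\xi$ while both atoms are visible. Along this line, the atoms disappear at $\sigma=1/(2\pm4\xi)$, and these two values differ by at least $2|\xi|$. So, outside an event of probability $2h$, the iterate reaches a level with exactly one visible atom. That atom then stays visible.

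Outside this event, the sampler is piecewise affine with slope $\delta$, so its image has length at most $\delta$. The target is uniform on a set of length $2\delta$. This proves the claim.

## 6 Conclusion

Deterministic sampling of arbitrary data on a closed manifold has polynomial complexity. For gradient networks, a lower Ricci bound and average errors suffice. Three questions remain.

- *Sharp dimension dependence.* We do not know whether $d^{3/2}$ can be reduced to $d$ under $\mathrm{Ric}\ge0$ alone.
- *General networks.* It would be useful to replace the pointwise condition (A2) by an average one.
- *Noncompact manifolds.* Our proofs use compactness, so they do not cover hyperbolic space or positive definite matrices.

## A Preliminaries

### A.1 Heat equation estimates

Write $\square=\partial_t-\Delta$. Let $f>0$ solve $\square f=0$, and put $a=\log f$. Direct computation and Bochner's formula give

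$$
\begin{gathered}
\square(fa)=-f|\nabla a|^2,\qquad \square(f\dot a^2)=-2f|\nabla\dot a|^2,\\
\square(f|\nabla a|^2)=-2f\big(|\nabla^2a|^2+\mathrm{Ric}(\nabla a,\nabla a)\big).
\end{gathered} \tag{7}
$$

We use three published results.

- **Harnack inequality** (Li and Yau, 1986). For $0<s<t$,
$$
f_s(x)\le f_t(y)\,(t/s)^d\exp\Big(\frac{\rho(x,y)^2}{2(t-s)}+2dK(t-s)\Big). \tag{8}
$$
- **Matrix inequality** (Hamilton, 1993). In the symmetric case, $\nabla^2\log f_t+g/(2t)\succeq0$.
- **Analyticity** (Liskevich and Perelmuter, 1995). For $1<q<\infty$, $P_z$ is a holomorphic family of contractions of $L^q(\mu)$ on the sector $|\arg z|<\arcsin(2\sqrt{q-1}/q)$.

The next lemma is an estimate of Hamilton (1993). We include a proof to make the constants explicit.

**Lemma 6.** *If $f$ is smooth and $0<f\le A$ for $t\ge t_*$, then*

$$
|\dot a|+|\nabla a|^2\le\Big(\frac1{t-t_*}+2K\Big)\Big(d+4\log\frac Af\Big).
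$$

*Proof.* Let $\zeta=(t-t_*)/(1+2K(t-t_*))$, so that $\dot\zeta\ge0$ and $\dot\zeta+2K\zeta\le1$. For either sign, set

$$
Q=\zeta\,(\pm\Delta f+f|\nabla a|^2)-f\,(d+4\log(A/f)).
$$

Use (7), $\Delta f/f=\Delta a+|\nabla a|^2$ and $|\nabla^2a|^2\ge(\Delta a)^2/d$ to obtain

$$
\square Q/f\le|\Delta a|-\frac{2\zeta}d(\Delta a)^2-2|\nabla a|^2.
$$

Where $Q\ge0$, we have $\zeta(|\Delta a|+2|\nabla a|^2)\ge d$. So either $\zeta|\Delta a|\ge d/2$ or $2|\nabla a|^2\ge|\Delta a|$. In both cases $\square Q\le0$. Since $Q<0$ at time $t_*$, the maximum principle gives $Q\le0$. ∎

**Lemma 7.** *For both paths, $f_t\le A:=\mathrm e^{H-d}/N^2$ when $t\ge\delta/2$. For $t\ge\delta$, the function $\ell=H-\log f\ge1$ satisfies*

$$
|\dot\ell|+|\nabla\ell|^2\le8(t^{-1}+K)\,\ell. \tag{9}
$$

*For the bridge, $|\log f_t|\le CH$ on $[T/2,T]$, and for $t<T$,*

$$
|\log\bar f_t|\le CH,\qquad|\partial_t\log\bar f_t|+|\nabla\log\bar f_t|^2\le\frac{CH}{T-t}. \tag{10}
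$$

*Proof.* Apply (8) to $P_tf_0$ at times $\delta/2$ and $\delta/2+\tau$, where $\tau=D^2/(d+D\sqrt{dK})$. Integrating in $y$ gives

$$
\log f_{\delta/2}\le d\log(1+2D^2/\delta)+\tfrac12d+\tfrac52D\sqrt{dK}\le\log A.
$$

The maximum principle extends this bound to later times. Lemma 6 with $t_*=\delta/2$ gives (9).

For the bridge, $KT\le1$ and $D^2/T\le1+KD^2$. Since $\max f_{t/2}\ge1$, (8) gives $\log f_t\ge-CH$ on $[T/2,T]$. The bound on $\log\bar f_t$ follows from $\bar f_T=1/f_T$ and the maximum principle. Lemma 6, in the time variable $T-t$, completes (10). ∎

### A.2 Jacobians and the contact set

For a Lipschitz vector field $v$, let $\Psi_r(x)=\exp_x(rv(x))$. Suppose $v$ is differentiable at $x$. In a parallel orthonormal frame along the geodesic, $\mathrm d\Psi_r(x)$ is the matrix $\mathsf J(r)$ that solves

$$
\mathsf J''+\mathsf R\mathsf J=0,\qquad\mathsf J(0)=I,\qquad\mathsf J'(0)=\nabla v(x).
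$$

The curvature matrix $\mathsf R$ is symmetric, and $\operatorname{tr}\mathsf R\ge-K|v(x)|^2$. Put $J_r=\det\mathsf J(r)$.

While $J_r>0$, the matrix $U=\mathsf J'\mathsf J^{-1}$ satisfies $(\log J_r)'=\operatorname{tr}U$ and $U'=-U^2-\mathsf R$. The Wronskian $\mathsf J^\top\mathsf J'-\mathsf J'^\top\mathsf J$ is constant, so the antisymmetric part of $U$ is $\mathsf J^{-\top}\Omega(v)\mathsf J^{-1}$. Hence

$$
(\log J_r)'|_{r=0}=\operatorname{div}v,\qquad(\log J_r)''\le K|v|^2+\|\mathsf J^{-1}\|^4|\Omega(v)|^2. \tag{11}
$$

**Lemma 8 (ABP contact set).** *Let $\psi\in C^{1,1}(\mathcal M)$ and $v=\nabla\psi$. Let $\mathcal C$ be the closed set of $x$ for which $r\mapsto\Psi_r(x)$ minimizes the action*

$$
\psi(\gamma(0))+\frac12\int_0^h|\gamma'|^2\,\mathrm dr
$$

*among all curves with $\gamma(h)=\Psi_h(x)$. Then:*

1. *$\Psi_h(\mathcal C)=\mathcal M$.*
2. *For $r<h$, $\Psi_r$ is injective on $\mathcal C$.*
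3. *If $v$ is differentiable at $x\in\mathcal C$, then $J_r(x)>0$ for $r<h$.*

*Proof.* For each endpoint a minimizer exists by compactness, and it is a geodesic. The first variation at its free end gives $\gamma'(0)=\nabla\psi(\gamma(0))$. This proves (1).

Suppose $x,x'\in\mathcal C$ and $\Psi_r(x)=\Psi_r(x')$ with $0<r<h$. Both initial segments minimize the action on $[0,r]$ with this endpoint, so their actions are equal. Following the curve of $x'$ up to time $r$ and then the curve of $x$ therefore gives a minimizer. It must be a smooth geodesic, so the two velocities agree at $r$ and $x=x'$. This proves (2).

The second variation

$$
\nabla^2\psi(Z(0),Z(0))+\int_0^h\big(|Z'|^2-\langle\mathsf RZ,Z\rangle\big)\,\mathrm dr
$$

is nonnegative on piecewise smooth fields with $Z(h)=0$. Suppose $\mathsf J(r_0)\xi=0$ for some $r_0<h$. The field equal to $\mathsf J(r)\xi$ on $[0,r_0]$ and to zero afterwards has zero second variation. It is therefore in the kernel of the form, which forces $\mathsf J'(r_0)\xi=0$. Hence $\xi=0$, proving (3). ∎

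### A.3 An obstacle problem

**Lemma 9.** *Let $p$ be a smooth positive density, let $L=\Delta+\langle\nabla\log p,\nabla\cdot\rangle$, and let $e$ be smooth. There is $w\in C^{1,1}(\mathcal M)$ with $w\ge0$ such that*

$$
L(e+w)\le1/h\ \text{ a.e.},\qquad e+w\le\max e,\qquad p(\{w>0\})\le h\int|Le|\,p\,\mathrm d\mu.
$$

*Proof.* Minimize $\int(\frac12|\nabla(e+w)|^2+w/h)\,p\,\mathrm d\mu$ over nonnegative $w\in W^{1,2}$. The functional is convex, and it is coercive by the Poincaré inequality. So a minimizer exists.

In each chart this is an obstacle problem with smooth coefficients and smooth data. Its solution is $C^{1,1}$ (Frehse, 1972; Brézis and Kinderlehrer, 1974). The variational inequality says that $L(e+w)\le1/h$, with equality on the open set $\{w>0\}$. On that set $e+w$ is smooth and $L(e+w)>0$, so its maximum is attained where $w=0$.

Finally, $\nabla w=0$ on $\{w=0\}$, so $Lw=0$ almost everywhere on that set. Since $\int Lw\,p\,\mathrm d\mu=0$,

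$$
p(\{w>0\})/h=\int_{\{w>0\}}L(e+w)\,p\,\mathrm d\mu=\int_{\{w>0\}}Le\,p\,\mathrm d\mu.\qquad∎
$$

## B Initialization error and localization

**Proof of Lemma 1.** For the heat flow,

$$
\|p_T-1\|_{L^2}\le\mathrm e^{-\lambda_1(T-\delta/2)}\sqrt A\le\mathrm e^{-H/2}\sqrt A\le1/N.
$$

For the bridge, Lemma 7 gives $|\Delta f_t|/f_t+|\nabla\log f_t|^2\le CH/T$ on $[T/2,T]$. Since $\bar f_T=1/f_T$, it follows that $|\Delta\bar f_T|\le(CH/T)\bar f_T$. The semigroup preserves order and commutes with $\Delta$, so the same inequality holds for every $\bar f_t$. Therefore

$$
|\dot p_t|=|\bar f_t\Delta f_t-f_t\Delta\bar f_t|\le(CH/T)\,p_t\qquad\text{on }[T/2,T].
$$

Integrate over $[T-T/N,T]$. ∎

**Proof of Lemma 2.** Let $y\in B$. Then $\ell_{t-h}(y)=H-u_{t-h}(y)+\log\bar f_{t-h}(y)\le CH$. By (9), $\ell$ changes by a bounded factor during the step, and $\sqrt{\ell_\tau}$ is $C\sqrt\theta$-Lipschitz. So $\ell_\tau(z)\le C(H+\theta\rho^2)$, where $\rho=\rho(y,z)$. By (9) and (10),

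$$
\big(|\dot u_\tau|+|\nabla u_\tau|^2+|\nabla\phi_\tau|^2\big)(z)\le C\theta\,(H+\theta\rho^2).
$$

Together with $h\theta\le2\eta$ and (2), this gives (4). Integrating along a minimizing geodesic gives

$$
\phi_t(y)-\phi_t(z)\le C\sqrt{\theta H}\,\rho+C\theta\rho^2\le1+C\theta H\rho^2,
$$

and (5) follows from (2). ∎

## C One-step error

This appendix proves Lemma 3. Write $p=p_t$, $p'=p_{t-h}$ and $L=\Delta+\langle\nabla u_t,\nabla\cdot\rangle$. By (1), $L\phi_t=\dot u_t$. Define

$$
q(y)=\sum_{x\in\Phi^{-1}(y):\ \det\mathrm d\Phi(x)\ne0}\frac{p(x)}{|\det\mathrm d\Phi(x)|}.
$$

The area formula gives $\Phi_\#p\ge q\mu$. Hence

$$
\mathsf{TV}(p',\Phi_\#p)\le N^{-2}+\int_B(p'-q)_+\,\mathrm d\mu. \tag{12}
$$

### C.1 Admissible families of geodesics

Let $v$ be a Lipschitz vector field and $S$ a Borel set, and use the notation of Section A.2. Call $(v,S)$ *admissible* if

$$
\Psi_r\text{ is injective on }S\text{ for }r<h,\qquad\Psi_h(S)\subset B,\qquad h|v|^2\le25\text{ on }S, \tag{13}
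$$

and if almost every $x\in S$ satisfies, for all $r<h$,

$$
J_r>0,\qquad(\log J_r)''\le K|v|^2+16|\Omega(v)|^2, \tag{14}
$$

$$
h\operatorname{div}v\le7,\qquad4h|\Omega(v)|\le1. \tag{15}
$$

Let $\nu$ be the measure on $S$ with density $p'(\Psi_h)J_h$.

Since $Kh\le1$, admissibility gives $(\log J_r)'\le C/h$, and so $0\le J_h\le CJ_r$. By (4), $|u_\tau(\Psi_r(x))-u_{t-h}(\Psi_h(x))|\le6$ for $x\in S$ and $\tau\in[t-h,t]$. Injectivity and the area formula now show that, for every Borel $\varphi\ge0$ and $r<h$,

$$
\int_S\varphi(\Psi_r)\,\mathrm d\nu\le C\int_S(\varphi p_\tau)(\Psi_r)J_r\,\mathrm d\mu\le C\,\mathbb E_\tau\varphi. \tag{16}
$$

For a Borel set $O$, put

$$
\mathcal E(O)=\mathbb E_t\big[\mathbf 1_O\,(h|R|+h^2|\Omega(\hat s)|^2+\alpha)\big]+\int_{t-h}^t\mathbb E_\tau[\mathbf 1_O\,\beta_\tau]\,\mathrm d\tau.
$$

**Lemma 10.** *Let $(v,S)$ be admissible. Let $G\subset S$ be a Borel set on which $v=\hat s$, and suppose $\Psi_r(G)\subset O$ for all $r\in[0,h]$. Then*

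$$
\int_{\Psi_h(S)}(p'-q)_+\,\mathrm d\mu\le\nu(S\setminus G)+C\mathcal E(O).
$$

*Proof.* By the area formula, the left side is at most $\int_S(p'-q)_+(\Psi_h)J_h\,\mathrm d\mu$. The set $S\setminus G$ contributes at most $\nu(S\setminus G)$. Points with $J_h=0$ contribute nothing.

Every $x\in G$ is short, and $\nabla v=\nabla\hat s$ almost everywhere on $G$. At such a point with $J_h>0$, we have $q(\Psi_h(x))\ge p(x)/J_h(x)$. Set

$$
F(r)=u_{t-r}(\gamma_x(r))+\log J_r(x)-u_t(x).
$$

Then

$$
(p'-q)_+(\Psi_h)\,J_h\le p'(\Psi_h)J_h\,(1-\mathrm e^{-F(h)})_+\le p'(\Psi_h)J_h\,F(h)_+.
$$

We have $F(0)=0$ and $F'(0)=-\dot u_t+\langle\nabla u_t,\hat s\rangle+\operatorname{div}\hat s=R(x)$. Taylor's formula, (14) and (6) give

$$
F(h)_+\le\big(h|R|+16h^2|\Omega(\hat s)|^2+\alpha\big)(x)+\int_0^h\beta_{t-r}(\Psi_r(x))\,\mathrm dr.
$$

Every term on the right is evaluated at a point of $O$. Integrate over $G$ against $\nu$ and apply (16), with $\tau=t-r$. ∎

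### C.2 Proof of Lemma 3 for gradient networks

Write $\hat s=\nabla(\phi_t+e)$, so that $b=\nabla e$ and $R=Le$.

**Step I. Slicing the error.** Fix a smooth function $\chi:\mathbb R\to[-2,2]$ with $\chi(s)=s$ for $|s|\le1$ and $\chi'(s)=0$ for $|s|\ge2$. For $m\in\mathbb Z$, define

$$
e_m=\chi(e-m),\qquad O_m=\{|e-m|<1\},\qquad B_m=B\cap\{|e-m|\le1/2\}.
$$

The sets $B_m$ cover $B$, and each point lies in at most two of the $O_m$. Since $Le_m=\chi'(e-m)Le+\chi''(e-m)|\nabla e|^2$,

$$
\sum_m|Le_m|\le C(|R|+|b|^2). \tag{17}
$$

**Step II. Selecting preimages.** Fix $m$, and let $w$ be given by Lemma 9 for $e_m$. Then $|e_m+w|\le2$. Apply Lemma 8 to

$$
\psi=\phi_t+e_m+w,\qquad v=\nabla\psi,
$$

and put $S=\mathcal C\cap\Psi_h^{-1}(B_m)$. Then $\Psi_h(S)=B_m$.

We check that $(v,S)$ is admissible. Let $x\in S$ and $y=\Psi_h(x)$. Compare the action of the geodesic with that of the constant curve at $y$. Using (5) and $\rho(x,y)\le h|v(x)|$, we obtain

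$$
\tfrac12h|v(x)|^2\le\psi(y)-\psi(x)\le5+\tfrac14h|v(x)|^2.
$$

So $h|v(x)|^2\le20$, and $x\in B^+$. By (4) and Lemma 9, almost everywhere on $S$,

$$
\operatorname{div}v=\dot u_t+L(e_m+w)-\langle\nabla u_t,v\rangle\le7/h.
$$

The other conditions follow from Lemma 8, (11) and $\Omega(v)=0$.

**Step III. Returning to the original network.** Let $G$ be the set of $x\in S$ such that $w(x)=0$ and $\Psi_r(x)\in O_m$ for all $r\in[0,h]$. On $G$ we have $\nabla w=0$ and $\nabla e_m=\nabla e$, so $v=\hat s$. It remains to bound $\nu(S\setminus G)$.

By (16) with $r=0$ and Lemma 9,

$$
\nu(S\cap\{w>0\})\le Ch\,\mathbb E_t|Le_m|.
$$

Now suppose that the geodesic from $x\in S$ is not contained in $O_m$. It ends in $B_m$, so $e$ changes by at least $1/2$ along its final segment inside $O_m$. By Cauchy–Schwarz and $h|v|^2\le25$,

$$
\frac14\le25\int_0^h(\mathbf 1_{O_m}|b|^2)(\Psi_r(x))\,\mathrm dr.
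$$

By (16) with $\tau=t$, the set of such $x$ has $\nu$-measure at most $Ch\,\mathbb E_t[\mathbf 1_{O_m}|b|^2]$. Lemma 10 therefore gives

$$
\int_{B_m}(p'-q)_+\,\mathrm d\mu\le Ch\,\mathbb E_t\big[|Le_m|+\mathbf 1_{O_m}|b|^2\big]+C\mathcal E(O_m).
$$

Sum over $m$, using (17) and the bounded overlap of the $O_m$. Inserting the result in (12) proves the lemma. ∎

### C.3 Proof of Lemma 3 for Lipschitz networks

Take $v=\hat s$. For a unit vector $\xi$, the Jacobi field $Z=\mathsf J\xi$ has $|Z(0)|=1$ and $|Z'(0)|\le1/(4h)$. While $Z\ne0$, it satisfies $|Z|''\ge-\kappa^2|Z|$, where $\kappa^2=K_+|v|^2$. By (A2), $h\kappa\le1/8$. Sturm comparison gives

$$
|Z(r)|\ge\cos(\kappa r)-r/(4h)\ge1/2\qquad\text{for }0\le r\le h.
$$

Thus $\|\mathsf J^{-1}\|\le2$, and (11) gives (14).

Each $\Psi_r$ is a local diffeomorphism of a closed manifold, hence a covering map. It is homotopic to the identity, so it has one sheet. The remaining bounds in (13) and (15) follow directly from (A2). Therefore $(v,S)$ is admissible for $S=\Phi^{-1}(B)$. Apply Lemma 10 with $G=S$ and $O=\mathcal M$, and use (12). ∎

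## D Discretization error

### D.1 Proof of Lemma 4

Fix a short point $x$. Write $\gamma=\gamma_x$, $s=\nabla\phi_t(x)$ and $b=b(x)$. Then $|\gamma'|^2\le2|s|^2+2|b|^2$. By (4), $|s|^2\le C\theta H$ and $h|b|^2\le36$. Derivatives of $u$ below are evaluated at $(\tau,\gamma(r))$, where $\tau=t-r$. We have

$$
\frac{\mathrm d^2}{\mathrm dr^2}u_{t-r}(\gamma(r))=\ddot u-2\langle\nabla\dot u,\gamma'\rangle+\nabla^2u(\gamma',\gamma').
$$

We first treat all terms of (6) except the Hessian term. Use $K\le\theta$, $h\le2\eta/\theta$, and

$$
2|\nabla\dot u||\gamma'|\le|\nabla\dot u|^2/\theta+\theta|\gamma'|^2,\qquad h^2\theta|\gamma'|^2\le Ch(\eta|s|^2+|b|^2).
$$

So these terms are covered by the first two terms of $\beta$ and by $\alpha$, even without the factor $\sqrt H$.

For the Hessian term,

$$
|\nabla^2u||\gamma'|^2\le2\sqrt H|\nabla^2u|^2+\frac{|s|^4}{\sqrt H}+|b|^4\le2\sqrt H|\nabla^2u|^2+C\theta\sqrt H|s|^2+\frac{36|b|^2}{h}.
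$$

Multiplying by $h$ and integrating in $r$ proves the general claim.

In the symmetric case, $\Sigma\succeq0$. By (4), $\operatorname{tr}\Sigma=\dot u-|\nabla u|^2+d/(2\tau)\le C/h$ along $\gamma$. Hence $\|\Sigma\|+\|\nabla^2u\|\le C/h$, and $|\Sigma\nabla u|^2\le Ch^{-1}\Sigma(\nabla u,\nabla u)$.

The field $\xi=\gamma'-\nabla u$ satisfies $\xi(0)=b$ and

$$
\xi'=\nabla\dot u-\Sigma\nabla u+\frac{\nabla u}{2\tau}-\nabla^2u\,\xi.
$$

Grönwall's inequality and Cauchy–Schwarz give

$$
h\max_r|\xi|^2\le Ch|b|^2+C\int_0^h\Big(h^2|\nabla\dot u|^2+h\,\Sigma(\nabla u,\nabla u)+\frac{h^2}{\tau^2}|\nabla u|^2\Big)\mathrm dr.
$$

Also,

$$
\big(\nabla^2u(\gamma',\gamma')\big)_+\le\Sigma(\gamma',\gamma')\le2\Sigma(\nabla u,\nabla u)+C|\xi|^2/h.
$$

Combining the last two displays with $h\le2\eta\tau$ proves the second claim. ∎

### D.2 Proof of Lemma 5 for the heat flow

Let $I(t)=\mathbb E_t|\nabla u_t|^2$ and $V(t)=\mathbb E_t\dot u_t^2$. Integrating (7) over $\mathcal M$ gives

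$$
\frac{\mathrm d}{\mathrm dt}\mathbb E_tu_t=-I,\qquad2\,\mathbb E_t|\nabla^2u_t|^2\le-\dot I+2KI,\qquad2\,\mathbb E_t|\nabla\dot u_t|^2=-\dot V. \tag{18}
$$

**First derivatives.** For $t\ge\delta/2$ we have $0\le\mathbb E_tu_t\le H$. Hence $\int_{\delta/2}^TI\,\mathrm dt\le H$, and (9) gives $I(\delta)\le8\theta(\delta)H$. Since $\dot I\le2KI$, we have $I(t_k)\le2I(\tau)$ for $\tau\in[t_{k-1},t_k]$. Therefore $\sum_kh_kI(t_k)\le2H$.

**The Hessian.** Since $0\le(1/\theta)'\le1$ and $K\le\theta$, integration by parts in (18) gives

$$
2\int_\delta^T\frac{\mathbb E_t|\nabla^2u_t|^2}{\theta}\,\mathrm dt\le\frac{I(\delta)}{\theta(\delta)}+3\int_\delta^TI\,\mathrm dt\le CH.
$$

**The mixed derivative.** We have

$$
V=\int\dot u_t\,\Delta p_t\,\mathrm d\mu=-\mathbb E_t\langle\nabla\dot u_t,\nabla u_t\rangle. \tag{19}
$$

So $V^2\le-I\dot V/2$. Let $t\ge\delta$ and suppose $V(t)>0$. Then $V$ and $I$ are positive on $[t/2,t]$, and $(1/V)'\ge2/I$ there. By Cauchy–Schwarz,

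$$
\frac1{V(t)}\ge2\int_{t/2}^t\frac{\mathrm d\tau}{I}\ge\frac{t^2}{2H}.
$$

Thus $V(t)\le2H/t^2$ for all $t\ge\delta$. Integrating by parts,

$$
\int_\delta^Tt^2\,\mathbb E_t|\nabla\dot u_t|^2\,\mathrm dt\le\tfrac12\delta^2V(\delta)+\int_\delta^TtV\,\mathrm dt\le CH\Lambda.
$$

**The second time derivative.** Take $q=1+1/H$. Then $\|p_{\delta/2}\|_{L^q}\le A^{1/H}\le\mathrm e$. The sector of analyticity contains the disc of radius $t/(2\sqrt H)$ about $t-\delta/2$. Since $\ddot u\le\ddot p/p$, Cauchy's estimate gives

$$
\mathbb E_t(\ddot u_t)_+\le\|\ddot p_t\|_{L^q}\le8\mathrm eH/t^2.
$$

As $1/\theta\le t$, these estimates prove the general bound.

**The symmetric case.** By (19), $\dot I=\int|\nabla u_t|^2\dot p_t\,\mathrm d\mu-2V$. Integration by parts on $\mathcal M$ then gives

$$
\mathbb E_t\nabla^2u_t(\nabla u_t,\nabla u_t)=-\frac12\int|\nabla u_t|^2\Delta p_t\,\mathrm d\mu=-\frac{\dot I}2-V.
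$$

Consequently,

$$
\int_\delta^Tt\,\mathbb E_t\Sigma_t(\nabla u_t,\nabla u_t)\,\mathrm dt\le\frac12\int_\delta^T(I-t\dot I)\,\mathrm dt\le\frac{\delta I(\delta)}2+\int_\delta^TI\,\mathrm dt\le CH.\qquad∎
$$

### D.3 Proof of Lemma 5 for the bridge

Let $(a,\sigma)$ be either $(\log f,\ t)$ or $(\log\bar f,\ T-t)$. Both $u$ and $\phi$ are a sum or difference of these two functions $a$. Also $1/\theta\le\sigma\le1/K$, and $\int\mathrm d\sigma/\sigma\le\Lambda$ over the sampling interval. So it suffices to treat each $a$ separately. In this section, dots denote $\partial_\sigma$.

**First derivatives.** We have $0<\ell\le CH+\log_+(1/p_t)$ and $p_t\log_+^2(1/p_t)\le1$. Hence $\mathbb E_t\ell^2\le CH^2$. Lemma 7 gives

$$
\mathbb E_t|\nabla a|^2\le CH/\sigma,\qquad\mathbb E_t\dot a^2\le CH^2/\sigma^2.
$$

Since $\sum_kh_k\theta(t_k)\le2N\eta\le2\Lambda$, the first claim follows.

**Hessian and mixed derivative.** In the variable $\sigma$, the factor $\mathrm e^a$ solves the heat equation, and the other factor of $p_t$ solves the adjoint equation. Integrating (7) against that other factor gives

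$$
2\,\mathbb E_t|\nabla^2a|^2\le(2K-\partial_\sigma)\,\mathbb E_t|\nabla a|^2,\qquad2\,\mathbb E_t|\nabla\dot a|^2=-\partial_\sigma\mathbb E_t\dot a^2.
$$

Integration by parts over the sampling interval yields

$$
\int\sigma\,\mathbb E_t|\nabla^2a|^2\,\mathrm d\sigma\le CH\Lambda,\qquad\int\sigma^2\,\mathbb E_t|\nabla\dot a|^2\,\mathrm d\sigma\le CH^2\Lambda.
$$

**The second time derivative.** If $a=\log\bar f$, let $Q=\bar f$. If $a=\log f$, let $Q=f+1/\sup\bar f$, with the supremum taken over space and time. In both cases $Q$ solves the heat equation and $|\log Q|\le CH$ on $[\sigma/2,\sigma]$.

Lemma 6 gives $|\dot Q|\le\kappa Q$ on $[3\sigma/4,\sigma]$, with the constant $\kappa=CH/\sigma$. On this interval, $2Q+\dot Q/\kappa$ is a heat solution between $Q$ and $3Q$. Applying Lemma 6 to it gives $|\ddot Q|\le C\kappa^2Q$ at time $\sigma$.

The integral of $Q$ against the other factor of $p_t$ is at most $2$. Since $\ddot a\le\mathrm e^{-a}|\ddot Q|$, we obtain $\mathbb E_t(\ddot a)_+\le CH^2/\sigma^2$. Inserting these bounds in $\beta$ completes the proof. ∎

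## E Proof of main results

**Proof of Theorems 1 and 2.** Insert Lemmas 3 and 4 in (3). Let $\mathcal I=\sum_kh_k\mathbb E_{t_k}(|\nabla u_{t_k}|^2+|\nabla\phi_{t_k}|^2)$. By Cauchy–Schwarz,

$$
\sum_kh_k\mathbb E_{t_k}|R_k|\le\varepsilon_{\mathsf{div}}+\sqrt{\mathcal I}\,\varepsilon_{\mathsf{score}}.
$$

Therefore

$$
\begin{aligned}
\mathsf{TV}(p_\delta,\mathsf{Law}(Y_0))\le{}&\mathsf{TV}(p_{t_N},\mu)+\frac1N+C\eta\sqrt H\,\mathcal I+C\int_{t_0}^{t_N}\mathbb E_\tau\beta_\tau\,\mathrm d\tau\\
&+C\big(\varepsilon_{\mathsf{div}}+\sqrt{\mathcal I}\,\varepsilon_{\mathsf{score}}+\varepsilon_{\mathsf{score}}^2+\varepsilon_{\mathsf{curl}}^2\big).
\end{aligned}
$$

In the symmetric case, the factor $\sqrt H$ is absent. We may assume $\varepsilon_{\mathsf{score}}\le1$, so its square is absorbed by the linear term in the stated bounds. Finally, $\eta\le(\Lambda+KT)/N$ for the heat flow and $\eta\le\Lambda/N$ for the bridge. Lemmas 1 and 5 now give both theorems. ∎
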